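# How Many Momentum Buffers Does Outscaling Take Beyond Quadratics?

Claude

*Autonomous unpublished manuscript*

## Abstract

On least squares with a power-law spectrum, one damped, long-memory momentum buffer improves the scaling exponent of SGD. Does this improvement survive when the loss is only nearly quadratic? In the worst case it does not, and we determine how much of it remains.

We consider convex risks whose Hessian stays within a factor $1\pm\eta$ of a fixed matrix with power-law decay. Gradients are unbiased and obey the covariance bound of noiseless Gaussian least squares. The optimizer combines the gradient with $k$ moving averages. Its weights are nonnegative, predetermined and regular in time, and its learning rate on the fresh gradient is of constant order.

For small $\eta>0$ and large $N$, the best worst-case risk after $N$ samples, over all such schedules and all batch sizes, is $\eta^{2k}/N$ up to a factor $C^{k+1}$. Each buffer is therefore worth a constant compute multiplier of order $\eta^{-2}$. A small gain in the exponent takes $\Theta(\log N)$ buffers, whereas one buffer suffices at $\eta=0$. The lower bound covers DANA with logarithmic-time momentum and weight decay.

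## 1 Introduction

An optimizer can improve a scaling law by lowering its constant or by raising its exponent. The second effect, called *outscaling*, gives savings that grow polynomially with the budget. Ferbach et al. [1] derived it on the power-law random features (PLRF) model for DANA, which pairs the momentum schedule $\beta_1(t)=1-\delta/(\delta+t)$ with a damping schedule $\alpha(t)\propto(1+t)^{1-\kappa}$.

These schedules were carried to language models in the ADANA optimizer [2]. The reported compute multiplier is about $1.4$, yet the fitted exponents are nearly those of AdamW, and the role of $\kappa$ outside the PLRF model is left open. The theory behind the schedules uses the fact that the risk is exactly quadratic. We ask how much depends on that fact.

We keep convexity, the decay of the spectrum and the alignment of noise with curvature. The only change is that the Hessian may vary by a relative amount $\eta$. We study the following family of optimizers.

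> **Algorithm 1: momentum with $k$ buffers.**
> Fix schedules $w_\ell(t)\ge0$, $\Delta_\ell(t)\in[0,1]$ and $\lambda(t)\in[0,1]$, with $\Delta_0\equiv1$. Start from $\theta_0=0$ and zero buffers. At step $t$, let $g_t$ be the mean of $B$ fresh sample gradients at $\theta_t$, and set
> $$m^\ell_t=(1-\Delta_\ell(t))\,m^\ell_{t-1}+\Delta_\ell(t)\,g_t\qquad(0\le \ell\le k),$$
> $$\theta_{t+1}=(1-\lambda(t))\,\theta_t-\sum_{\ell=0}^k w_\ell(t)\,m^\ell_t .$$

SGD is the case $k=0$ and DANA has $k=1$. The momentum part of AdEMAMix [3] has $k=2$, and aggregated momentum [4] has general $k$.

Our results concern the regular schedules of Section 2, with a constant-order learning rate on the fresh gradient. Write $N=BT$ for the number of samples used in $T$ steps.

1. **No fixed number of buffers outscales SGD once $\eta>0$.** At every batch size, the worst-case risk is at least $c^{k+1}\eta^{2k}/N$ (Theorem 3.1). The hard problem has dimension at most $7^{k+1}$. Averaging the last quarter of the iterates does not improve the exponent.
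2. **The bound is attained.** For small $\eta$ and large $N$, a geometric ladder of buffers reaches $C^{k+1}\eta^{2k}/N$ at batch size one (Theorem 4.1).
3. **Outscaling costs logarithmic memory.** For small $\eta,\varepsilon>0$, risk $N^{-1-\varepsilon}$ takes $\Theta(\varepsilon\log N/\log(1/\eta))$ buffers. For $\eta=0$ it takes one (Corollary 4.2).

The cause is an interaction between noise and curvature. With exact gradients, Nesterov's method accelerates on all of these risks. With noisy gradients, one buffer accelerates on the quadratic ones.

**Related Work.** Small-batch acceleration on least squares goes back to Jain et al. [5] and Varre and Flammarion [6]. For power-law spectra, one-buffer schedules were proposed in [1, 7]. Yarotsky [8] obtains larger exponents with infinite memory and approximates it by geometrically spaced buffers; our ladder borrows this spacing. Batch-size trade-offs for momentum are studied in [9, 10]. These analyses concern quadratic risks.

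The closest positive result beyond quadratics is that of Chen, Ding and Fang [11] on generalized linear prediction. Their method uses the feature vectors to build quadratic subproblems, so it lies outside Algorithm 1. Woodworth and Srebro [12] rule out sample acceleration for general smooth interpolation problems. Their class does not impose our spectral and alignment assumptions, under which acceleration is possible.

Goujaud, Taylor and Dieuleveut [13] show that deterministic heavy ball loses its acceleration beyond quadratics. We follow their strategy of choosing a bad trajectory first and then realizing it. Two further antecedents are that acceleration amplifies biased gradient errors [14], and that constant-step SGD is biased on non-quadratic risks [15]. Our construction also uses the ratchet principle from statistical physics [16] and stochastic rounding [17]. The upper bound is a small-gain argument [18, 19].

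## 2 Set-up

**Problems.** Fix $\rho>1/2$. For $\eta\in[0,1/2]$, the class $\mathcal C_\eta$ consists of the problems, in any finite dimension, with the following properties.

- **(P1)** There is a matrix $H\succ0$ whose $j$-th largest eigenvalue is at most $j^{-2\rho}$.
- **(P2)** The risk $\mathscr R$ is $C^2$, has minimum $0$ at a point $\theta^*$ with $\|\theta^*\|\le1$, and satisfies $(1-\eta)H\preceq\nabla^2\mathscr R\preceq(1+\eta)H$ everywhere.
- **(P3)** Sample gradients are $G(\theta,x)$ for i.i.d. $x$, with
$$\mathbb E\,G(\theta,x)=\nabla\mathscr R(\theta),\qquad \operatorname{Cov}G(\theta,x)\preceq2\|\theta-\theta^*\|_H^2\,H .$$

Noiseless Gaussian least squares with such $H$ and $\theta^*$ lies in $\mathcal C_0$. Its gradient covariance is $\|e\|_H^2H+Hee^\top H$, where $e=\theta-\theta^*$.

**Schedules.** The effective learning rate and the learning rate on the fresh gradient are
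$$W(t)=\sum_{\ell=0}^k w_\ell(t),\qquad a(t)=\sum_{\ell=0}^k w_\ell(t)\Delta_\ell(t).$$
Let $Du_t=u_t-u_{t-1}$. Horizons $T$ are multiples of $32$, and $I=[T/2,T]$. For $L\ge1$, a schedule is **$L$-regular** if:

- **(S1)** Each $u\in\{w_\ell,\Delta_\ell\}$ satisfies $\max_Iu\le L\min_Iu$. Moreover $|D^ju|\le LT^{-j}u(T)$ for $j=1,2,3$, for differences taken inside $I$.
- **(S2)** On $I$ we have $\Delta_\ell\ge1/(LT)$, $a\le L$, $\lambda\le L/T$ and $|D\lambda|\le L/T^2$.
- **(S3)** $a(t)>0$ for all $t\le T$, and $\sum_{t<T}W(t)\le LT\,W(T)$.

Schedules may depend on $T,B,\rho$ and $\eta$. DANA has
$$w_0=\gamma(t),\qquad w_1=\gamma(t)\,\tilde\alpha\,(1+t)^{1-\kappa},\qquad \Delta_1=\frac{\delta}{\delta+t}.$$
For each $\kappa\ge0$ it is regular, with $L$ independent of $T$, if $\gamma$ is constant or follows a short positive warm-up and a cosine decay to a fixed fraction of its peak. Weight decay of the form $\omega/T$, $\omega/(T/10+t)$ or $\omega/t$ on $I$ is also allowed.

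## 3 Building a Hard Problem

> **Theorem 3.1.** There are $c>0$ and $T_0$, depending only on $\rho$ and $L$, with the following property. Let $\eta\in(0,1/2]$, $k\ge0$, $B\ge1$ and $T\ge T_0$, and fix an $L$-regular schedule with $k$ buffers.
>
> **(a)** On some problem in $\mathcal C_\eta$, with probability one,
> $$\mathscr R(\theta_t)\ \ge\ c^{k+1}a(T)^2\,\frac{\eta^{2k}}{BT}\qquad\text{for all }t\in[3T/4,T].$$
> **(b)** On some problem in $\mathcal C_\eta$, with probability one, every convex combination of these iterates has risk at least $c^{k+1}a(T)^4\eta^{2k+2}/(BT)$.
>
> Both problems have a $C^\infty$ risk and dimension at most $7^{k+1}$.

For DANA with a fixed peak learning rate, the bound is of order $\eta^2/N$ for every $\kappa\ge0$ and every batch size. We outline the mechanism here. The proof is in Appendix A.

### 3.1 Unbiased Noise Can Exert a Force

Rescale so that the quadratic part of the risk is half the squared norm. Couple a coordinate $X$ to a stiff coordinate $y$ by a ripple of the form $\eta s^2(1-\cos((X+y)/s))$. Its Hessian is $O(\eta)$ for every $s$.

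Unbiased rounding of $y$ to a grid of spacing $2\pi s$ sets the phase of the ripple exactly. The noise can therefore add any prescribed term of size $\eta s$ to the gradient of $X$. The covariance bound permits $s^2$ of order $\mathscr R/B$.

### 3.2 Each Buffer Opens a Resonance

Sort the buffers by weight, and suppose one of them multiplies the cumulative weight by about $Q^2$. At a suitable eigenvalue, the optimizer then behaves as an oscillator whose frequency is $Q$ times its damping rate. A force of size $\phi$ sustains an oscillation of amplitude about $Q\phi$.

### 3.3 Resonances Can Be Chained

Any single resonance can be made harmless by increasing $B$. To cover every batch size, we use the oscillation opened by one buffer to drive the resonance of the next. Another ripple converts amplitude $s$ into force $\eta s$, so each link multiplies the risk by about $\eta^2Q^2$.

The factors $Q^2$ telescope to the effective learning rate $W$. An unconverged coordinate supplies risk $1/(WT)$, which the chain amplifies to
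$$\frac1{WT}\cdot\frac1B\cdot\eta^{2k}W=\frac{\eta^{2k}}{BT}.$$
The gain from $W$ cancels, and one factor $\eta^2$ per buffer remains.

## 4 Hardening Momentum: From One Buffer to a Ladder

The construction suggests keeping every ratio $Q$ below a small multiple of $1/\eta$ and gaining speed by adding buffers. Given $q\ge2$, the **ladder schedule** uses $B=1$, $\lambda=0$ and two phases.

- For $t<T/2$, set $w_0=\gamma T^{-1/2}$, and $w_\ell=\Delta_\ell=0$ for $\ell\ge1$.
- For $t\ge T/2$, set $w_\ell=\gamma q^{2\ell}$ and $\Delta_\ell=q^{-p\ell}$ for $0\le\ell\le k$.

We measure performance by the late-training risk
$$\bar{\mathscr R}=\frac4T\sum_{3T/4<t\le T}\mathbb E\,\mathscr R(\theta_t).$$

> **Theorem 4.1.** There are $\gamma,p,C>0$ and $c_0\in(0,1)$, depending only on $\rho$, with the following property. Suppose $q\ge2$, $\eta q\le c_0$ and $q^{(2p+8)k}\le T$. Then the ladder schedule is $1$-regular, has $a(T)\ge\gamma$, and satisfies
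> $$\bar{\mathscr R}\le C\,q^{-2k}/T$$
> on every problem in $\mathcal C_\eta$.

The proof is in Appendix B. Fix $L\ge1/\gamma$, and let $N$ be a multiple of $32$. Let $\mathrm{Opt}_k(\eta,N)$ be the infimum of $\sup_{\mathcal C_\eta}\bar{\mathscr R}$ over all $B$ and $T\ge T_0$ with $BT=N$, and all $L$-regular $k$-buffer schedules with $a(T)\ge1/L$.

**Corollary 4.2.** *There are $\eta_0,\varepsilon_0,c,C>0$, depending only on $\rho$ and $L$, such that:*

1. *If $0<\eta\le\eta_0$ and $N\ge\max(T_0,\eta^{-Ck})$, then*
$$c^{k+1}\frac{\eta^{2k}}N\le\mathrm{Opt}_k(\eta,N)\le C^{k+1}\frac{\eta^{2k}}N .$$
2. *Fix $0<\eta\le\eta_0$ and $0<\varepsilon\le\varepsilon_0$. As $N\to\infty$, the least $k$ with $\mathrm{Opt}_k(\eta,N)\le N^{-1-\varepsilon}$ is $\Theta\big(\varepsilon\log N/\log(1/\eta)\big)$.*
3. *For large $N$, $\mathrm{Opt}_1(0,N)\le N^{-1-\varepsilon_0}$.*

*Proof.* The lower bounds follow from Theorem 3.1(a). For the upper bounds, set $\eta_0=c_0/2$ and $\varepsilon_0=1/(2p+8)$, and apply Theorem 4.1 with $T=N$. In parts 1 and 2 take $q=c_0/\eta$. In part 2 take the least $k$ with $Cq^{-2k}\le N^{-\varepsilon}$; then $q^k\le N^{\varepsilon_0}$ for large $N$. In part 3 take $k=1$ and $q=N^{\varepsilon_0}$. ∎

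**Conclusions & Limitations.** For regular schedules with a constant-order learning rate, an arbitrarily small variation of the Hessian turns the exponent gained by finitely many buffers into a constant compute multiplier. This agrees in form with the measurements in [2], but it is a worst-case statement and proves nothing about transformers.

The hard problem depends on the schedule and the horizon. Its noise is i.i.d. and satisfies (P3), but it is adversarial, and we do not realize it with Gaussian data or convex sample losses. Because of the factor $a(T)^2$, Theorem 3.1 does not exclude outscaling with a polynomially small learning rate. Rapidly oscillating schedules and adaptive preconditioners, including the second moment of ADANA, are not covered. We have not optimized $\varepsilon_0$.

## Appendix Overview

**Appendix A** proves the lower bound. It extracts resonances from the schedule, chains them, and then makes the noise i.i.d. **Appendix B** proves the upper bound. Both are self-contained.

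## A Proof of Theorem 3.1

Constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $\rho$ and $L$. In particular, they do not depend on $k$. Sequences are indexed by integers $t\le T$, and $\|z\|=\sup_t|z_t|$. A bar denotes the value of a schedule at time $T$. Set $t_0=T/2+4$.

### A.1 Coordinates and the Noise Budget

Order the buffers so that $\bar w_1\le\dots\le\bar w_k$, and put
$$\Lambda=7^{2\rho(k+1)},\qquad U_0=L\Lambda,\qquad U_i=U_{i-1}+\bar w_i .$$
Since $\bar w_0\le\bar a\le L$, we have $\bar W\le U_k\le\bar W+U_0$.

We take $H$ diagonal, with at most $7^{k+1}$ entries, each at most $1/\Lambda$. This ensures (P1). In the coordinates $Y=H^{1/2}(\theta-\theta^*)$ the risk will be
$$\mathscr R=\tfrac12|Y|^2+\Psi(Y),\qquad\Psi(0)=0,\quad\nabla\Psi(0)=0,\quad\|\nabla^2\Psi\|_{\rm op}\le\eta .$$
This gives the Hessian bounds in (P2), and $\mathscr R\ge|Y|^2/4$. For gradients taken with respect to $Y$, condition (P3) asks for covariance at most $2|Y|^2$ times the identity.

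The first coordinate is uncoupled and noise-free. It has eigenvalue $h_*=1/(2LTU_k)$ and $\theta^*=1$. As long as its value has stayed in $[0,1]$, its $\theta$-gradients and buffers lie in $[-h_*,0]$, so
$$0\le\theta_{t+1}\le\theta_t+h_*W(t).$$
By (S3) and induction, it stays in $[0,1/2]$ up to time $T$. Hence
$$|Y_t|^2\ge\sigma^2:=\frac{1}{8LTU_k}\qquad(0\le t\le T).\tag{1}$$

All other coordinates have $\theta^*=0$. Write $\mathsf E_\ell[g]$ for the content of buffer $\ell$ under the input sequence $g$. A coordinate with eigenvalue $h$ that receives gradients $g$ follows
$$Y_{t+1}=(1-\lambda(t))Y_t-h\sum_\ell w_\ell(t)\,\mathsf E_\ell[g]_t .\tag{2}$$
We call $Y$ the *response* to $g$. Two coordinates with the same eigenvalue are treated as one complex coordinate.

Until Section A.7, the noise may depend on the past. We call it *admissible* if, given the past, the $B$ sample noises are i.i.d., finitely supported and centered, with independent coordinates of variance at most $\sigma^2$.

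### A.2 Stages

For $1\le i\le k$, let
$$A_i=\sum_{\ell\ge i}\bar w_\ell\bar\Delta_\ell,\qquad Q_{(i)}=\sqrt{\bar w_i/U_{i-1}}.$$
Then
$$\prod_{i=1}^k\big(1+Q_{(i)}^2\big)=U_k/U_0 .\tag{3}$$

Call $i$ a *stage* if $Q_{(i)}\ge Q_*$, where the constant $Q_*\ge2$ is fixed after Lemma A.2. To a stage $i$ attach
$$Q=Q_{(i)},\qquad\nu=A_i/\bar w_i,\qquad\Omega=Q\nu,\qquad h=\nu/U_{i-1}.$$
The definitions and the ordering of the weights give
$$hA_i=\Omega^2,\qquad h\sum_{\ell<i}\bar w_\ell\le\nu,\qquad\frac1{LT}\le\bar\Delta_\ell\le\nu\quad(\ell\ge i).\tag{4}$$

Number the stages $j=1,\dots,n$ in increasing order, where $0\le n\le k$, and put $\nu_0=1$. We have $Q^2\nu=A_i/U_{i-1}$. This is at most $L/U_0\le1$, and at most $A_{i'}/\bar w_{i'}$ for every earlier stage $i'$. Therefore
$$Q_j\Omega_j=Q_j^2\nu_j\le\nu_{j-1}\le1 .\tag{5}$$
In particular, $\Omega_j\le1/Q_j$ and $h_j\le1/\Lambda$.

Put $t_j=t_{j-1}+\lceil1/(32L\nu_j)\rceil$. By (4) and (5), $\sum_{j\ge1}1/\nu_j\le2LT$ and $n\le\log_4(LT)$. So $t_n\le5T/8$ once $T\ge T_0$.

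Let $\zeta_j$ be the ramp that equals $0$ up to $t_{j-1}$, equals $1$ from $t_j$ on, and is linear in between. Then $|D\zeta_j|\le32L\nu_j$.

### A.3 Moving Averages of Oscillating Inputs

Say that a sequence $u$ has *size $M$ and order $p$* if $|D^ju|\le CMT^{-j}$ for $0\le j\le p$, at the times in $I$ where it is used. If $u$ has size $M$ and order $1$, and $z$ vanishes up to $t_0$, summation by parts gives
$$\Big|\sum_{s\le t}u_sDz_s\Big|\le CM\|z\|.\tag{6}$$

**Lemma A.1.** *Let $\mathsf E$ be one of the buffers, with schedule $\Delta$. Let $v$ have size $\bar v$ and order $2$, and let $z$ vanish up to $t_0$. Then, for $t\in I$,*
$$|\mathsf E[Dz]_t|\le C\bar\Delta\|z\|,\qquad\Big|\sum_{s\le t}v_s\mathsf E[Dz]_s\Big|\le C\bar v\|z\|,\tag{7}$$
$$\Big|\sum_{s\le t}v_s\mathsf E[D^3z]_s-v_t\Delta_tDz_t\Big|\le C\bar v\bar\Delta^2\|z\|.\tag{8}$$

*Proof.* Write $z^-_t=z_{t-1}$. Substituting into the buffer recursion verifies the identity
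$$\mathsf E[uDz]=\Delta uz-\mathsf E[u'z^-],\qquad u'_t=\frac{D(\Delta u)_t}{\Delta_t}+\Delta_{t-1}u_{t-1}.\tag{9}$$
Let $u$ have size $M$ and order $p\in\{1,2,3\}$. By (S1) and $1/T\le L\bar\Delta$, the sequence $u'$ has size $M\bar\Delta$ and order $p-1$.

A buffer does not increase the sup norm. So $m=\mathsf E[uDz]$ satisfies $\|m\|\le CM\bar\Delta\|z\|$. The buffer recursion can also be written as
$$m=uDz-(\Delta^{-1}-1)Dm.$$
Multiplying by $v$ and applying (6) to both terms gives
$$\Big|\sum_{s\le t}v_s\mathsf E[uDz]_s\Big|\le CM\bar v\|z\|.\tag{10}$$
The case $u=1$ proves (7).

For (8), apply (9) twice, starting from $u=1$:
$$\mathsf E[D^3z]=\Delta D^2z-\Delta u'Dz^-+\mathsf E[u''Dz^{--}].$$
Here $u'$ has size $\bar\Delta$ and order $2$, and $u''$ has size $\bar\Delta^2$ and order $1$. Summed against $v$, the last two terms are $O(\bar v\bar\Delta^2\|z\|)$, by (6) and (10). The first term sums to
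$$v_t\Delta_tDz_t-\sum_{s\le t}D(v\Delta)_s\,Dz^-_s.$$
The sequence $D(v\Delta)$ has size $\bar v\bar\Delta/T$ and order $1$, so (6) completes the proof. ∎

### A.4 Resonance

The next lemma shows that a stage can follow a slowly varying amplitude, using a force that is smaller than the amplitude by a factor $Q$.

**Lemma A.2.** *There is $C_1=C_1(L)$ with the following property. Take a stage with $Q\ge2$ and a time $t'\ge t_0$. Let $r$ and $\mu$ be real sequences such that $r$ vanishes up to $t'$ and*
$$0\le r\le R,\qquad|Dr|\le32L\nu R,\qquad\tfrac12\le\mu\le\tfrac32,\qquad|D\mu|\le\nu .$$
*Then there is a complex sequence $g$, vanishing up to $t'$, whose response $Y$ at eigenvalue $h$ satisfies*
$$\big||Y|-r\big|\le\frac{C_1R}Q,\qquad|g-\mu Y|\le\frac{C_1R}Q,\qquad|DY|+|D(g-\mu Y)|\le C_1\Omega R .$$

*Proof.* Let $i$ be the buffer index of the stage. Put $A(t)=\sum_{\ell\ge i}w_\ell(t)\Delta_\ell(t)$ on $I$, extended by a constant to earlier times. Define
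$$\omega=\sqrt{hA\mu},\qquad b=\frac{\mu r}{(\mathrm i\omega)^3}.$$
By (S1) and (4),
$$\omega\asymp\Omega,\qquad|D\omega|\le C\nu\Omega,\qquad|b|\le CR\Omega^{-3},\qquad|Db|\le C\nu R\Omega^{-3}.$$

*Smoothing.* Let $\tilde u$ be the result of averaging $u$ over the last $\lceil1/\Omega\rceil$ times, three times in succession. If $|Du|\le M$, then
$$|\tilde u-u|\le CM/\Omega,\qquad|D^p\tilde u|\le CM\Omega^{p-1}\quad(1\le p\le4).$$
Choose a real sequence $\varphi$ with $D\varphi=\tilde\omega$, and set
$$V=\tilde b\,e^{\mathrm i\varphi},\qquad g=D^3V .$$
Both vanish up to $t'$.

*The gradients.* We have $D^jV=b_je^{\mathrm i\varphi}$, where
$$b_0=\tilde b,\qquad b_{j+1}=(1-e^{-\mathrm i\tilde\omega})\,b_j+e^{-\mathrm i\tilde\omega}\,Db_j .$$
Since $\nu=\Omega/Q$ and $\Omega\le1/Q$,
$$1-e^{-\mathrm i\tilde\omega}=\mathrm i\omega+O(\Omega/Q),\qquad|D^pe^{-\mathrm i\tilde\omega}|\le C\Omega^{p+1}/Q\quad(1\le p\le4).$$
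Induction on $j$, with the product rule, gives $|D^pb_j|\le CR\Omega^{j+p-3}/Q$ for $p\ge1$ and $j+p\le4$, together with
$$b_j=(\mathrm i\omega)^jb+O(R\Omega^{j-3}/Q)\qquad(0\le j\le4).$$
In particular,
$$\|D^jV\|\le CR\Omega^{j-3},\qquad g=\mu re^{\mathrm i\varphi}+O(R/Q).\tag{11}$$

*The response.* Solving (2) gives
$$Y_{t+1}=-h\sum_\ell\sum_{s\le t}v_s^\ell\,\mathsf E_\ell[g]_s,\qquad v^\ell_s=w_\ell(s)\prod_{s<u\le t}(1-\lambda(u)).\tag{12}$$
By (S1) and (S2), $v^\ell$ has size $\bar w_\ell$ and order $2$.

For $\ell\ge i$, apply (8) with $z=V$. For $\ell<i$, apply (7) with $z=D^2V$. Using (4),
$$Y_{t+1}=-hA(t)\,DV_t+O\big(\nu\Omega^2\|V\|+\nu\|D^2V\|\big)=r_te^{\mathrm i\varphi_t}+O(R/Q).$$
The sequence $re^{\mathrm i\varphi}$ changes by $O(\Omega R)=O(R/Q)$ per step. Hence $Y=re^{\mathrm i\varphi}+O(R/Q)$. With (11), this proves the first two bounds.

Finally, (2), (4) and the first bound in (7) give
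$$|DY|\le C\big(R/T+\Omega^2\|D^2V\|+\nu\|g\|\big)\le C\Omega R.$$
Also $|Dg|=|D^4V|\le C\Omega R$ and $|D\mu|\le\Omega$. This proves the third bound. ∎

We fix $Q_*=\max(2,4C_1)$.

### A.5 Chaining the Stages

Fix a smooth, compactly supported function $\chi:\mathbb C\to\mathbb R$ with $\chi(Y)=|Y|^2$ for $|Y|\le2$. Define
$$\Gamma(X,Y^0,Y^1,Y^2)=\sum_{u=0}^2\sin\big(X+\tfrac{2\pi u}3\big)\,\chi(Y^u).$$
Let $M_0\ge2$ bound the operator norm of $\nabla^2\Gamma$, and put $\eta'=\eta/(4M_0)$. Define scales
$$s_0=\frac{\sigma\bar a}{2\pi L^2\Lambda\sqrt B},\qquad\phi_j=\eta's_j,\qquad s_j=c_1Q_j\phi_{j-1},$$
where $c_1$ is a small constant chosen below. By (5), for $j\ge1$,
$$s_j/Q_j=c_1\phi_{j-1},\qquad\Omega_js_j\le c_1\nu_{j-1}\phi_{j-1}.\tag{13}$$

A *request of level $j$* is a pair $(X,F)$ of deterministic real sequences that vanish up to $t_j$ and satisfy
$$|F|\le\phi_j,\qquad|DF|\le\nu_j\phi_j,\qquad|DX|\le\nu_j\phi_j.$$
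It asks that the force $F$ be exerted on a coordinate that moves along $X$.

**Proposition A.3.** *For each $0\le j\le n$ there is a block $z$ of $d_j=2\cdot7^j-1$ coordinates, with eigenvalues at most $1/\Lambda$, and a smooth function $\Psi_j(X,z)$ such that:*

1. *$\Psi_j$ and $\nabla\Psi_j$ vanish at the origin. At every point, the second derivative of $\Psi_j$ in direction $(\dot X,\dot z)$ is at most $\eta(\frac12\dot X^2+|\dot z|^2)$ in absolute value.*
2. *For every request $(X,F)$ of level $j$, there is an admissible noise on $z$ with the following effect. If $z$ starts at $0$ and, at step $t$, receives the noisy gradient of $\frac12|z|^2+\Psi_j(X_t,z)$, then with probability one*
$$\partial_X\Psi_j(X_t,z_t)=F_t\qquad\text{for all }t\le T .$$

*Proof.* **Level 0.** Take one coordinate $y$ with eigenvalue $1/\Lambda$, and
$$\Psi_0(X,y)=\eta's_0^2\Big(1-\cos\frac{X+y}{s_0}\Big).$$
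Its Hessian has norm at most $2\eta'\le\eta/4$, which gives property 1. Property 2 holds if
$$y_t\in\mathcal G_t:=s_0\arcsin(F_t/\phi_0)-X_t+2\pi s_0\mathbb Z\qquad\text{for all }t\le T .$$

Use no noise before step $t_0$, so that $y_t=0\in\mathcal G_t$ for $t\le t_0$. At a step $t\ge t_0$, let $\hat y$ be the value that $y_{t+1}$ would take without fresh noise. Choose $\tau\in[0,1)$ with $\hat y-2\pi s_0\tau\in\mathcal G_{t+1}$. Give each sample the noise
$$\xi=-\frac{2\pi s_0\Lambda}{a(t)}\,(B\beta-\tau),\qquad\beta\sim\mathrm{Bernoulli}(\tau/B).$$
This noise is centered. Since $a(t)\ge\bar a/L^2$ on $I$, its variance is at most $(2\pi s_0\Lambda/a(t))^2B\le\sigma^2$.

If $J$ of the $B$ Bernoulli variables equal one, then (2) gives
$$y_{t+1}=\hat y+2\pi s_0(J-\tau)\in\mathcal G_{t+1}.$$

**Level $j\ge1$: the potential.** Drop the index $j$ from $s,Q,\nu$ and $\Omega$. Take three complex coordinates $Y^0,Y^1,Y^2$ with eigenvalue $h_j$, and list their real and imaginary parts as $y^1,\dots,y^6$. Take seven blocks $z^1,\dots,z^7$ of level $j-1$. The total dimension is $6+7d_{j-1}=d_j$. Set
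$$\Psi_j=\eta's^2\,\Gamma\Big(\frac Xs,\frac{Y^0}s,\frac{Y^1}s,\frac{Y^2}s\Big)+\sum_{v=1}^6\Psi_{j-1}(y^v,z^v)+\Psi_{j-1}\Big(\frac X2,z^7\Big).$$
The first term has Hessian norm at most $\eta/4$. In the bound on the second derivative of $\Psi_j$:

- the coefficient of $\dot X^2$ is at most $\eta/4+\eta/8$;
- the coefficient of each $(\dot y^v)^2$ is at most $\eta/4+\eta/2$;
- the coefficient of each $|\dot z^v|^2$ is at most $\eta$.

Each term vanishes with its gradient at the origin, so property 1 holds.

**Driving the oscillators.** Let $(X,F)$ be a request of level $j$. For $u=0,1,2$, put
$$\vartheta^u=\frac Xs+\frac{2\pi u}3,\qquad\mu^u=1+2\eta'\sin\vartheta^u,\qquad r^u=s\,\zeta_j\sqrt{1+\frac{2F}{3\phi_j}\cos\vartheta^u}.$$
The radicand lies in $[1/3,5/3]$ and changes by at most $\nu$ per step. So Lemma A.2 applies with $R=2s$ and $t'=t_{j-1}$. Let $g^u$ and $Y^u$ be the sequences it provides.

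Because $Q\ge4C_1$, we have $|Y^u|\le s\sqrt{5/3}+s/2<2s$. Along these paths, the quadratic term and the $\Gamma$ term together contribute exactly $\mu^uY^u$ to the gradient in $Y^u$. The missing force is $g^u-\mu^uY^u$.

By Lemma A.2 and (13), the real and imaginary parts of $(Y^u,\ g^u-\mu^uY^u)$ are requests of level $j-1$, provided $2C_1c_1\le1$. Assign them to the blocks $z^1,\dots,z^6$.

**Correcting the force.** Along the same paths, the $X$-derivative of the $\Gamma$ term is
$$\hat F=\frac{\eta'}s\sum_u|Y^u|^2\cos\vartheta^u .$$
We have $\sum_u\cos\vartheta^u=0$ and $\sum_u\cos^2\vartheta^u=3/2$. Also $\zeta_j=1$ wherever $F\neq0$. Hence
$$\frac{\eta'}s\sum_u(r^u)^2\cos\vartheta^u=\zeta_j^2F=F .$$
Lemma A.2 and the bounds on the request now give
$$|F-\hat F|\le Cs/Q,\qquad|D(F-\hat F)|\le C\Omega s,\qquad|DX|\le\Omega s.$$
These sequences vanish up to $t_{j-1}$. By (13), $(X/2,\ 2(F-\hat F))$ is a request of level $j-1$ when $c_1$ is small enough. This choice of $c_1$ depends only on $L$. Assign this request to the block $z^7$.

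**Closing the loop.** Run the seven noise rules, with fresh noises independent given the past. We induct on time. Suppose the coordinates $Y^u$ have followed their prescribed paths up to time $t$. Then each of the seven blocks delivers its requested force at time $t$. The total gradient in $Y^u$ is therefore exactly $g^u_t$, and $Y^u_{t+1}$ is as prescribed. At every time,
$$\partial_X\Psi_j=\hat F+\tfrac12\cdot2(F-\hat F)=F .\qquad∎$$

### A.6 The Two Hard Problems

Each stage $i$ satisfies $(c_1\eta'Q_{(i)})^2\ge c\eta^2(1+Q_{(i)}^2)$. Every other index has $Q_{(i)}<Q_*$, so it satisfies $1\ge c\eta^2(1+Q_{(i)}^2)$. By (3) and (1),
$$s_n^2=s_0^2\prod_{j=1}^n(c_1\eta'Q_j)^2\ \ge\ s_0^2\,(c\eta^2)^k\frac{U_k}{U_0}\ \ge\ \frac{(c\eta^2)^k\,\bar a^2}{C\Lambda^3BT}.\tag{14}$$
Fixed powers of $\Lambda=7^{2\rho(k+1)}$ can be absorbed into $c^{k+1}$.

**Part (a).** If $n=0$, then $\mathscr R\ge\sigma^2/4\ge s_0^2/4$, and (14) applies.

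If $n\ge1$, add a complex coordinate $Y$ with eigenvalue $h_n$, and two blocks $z,z'$ of level $n-1$. Set
$$\Psi=\Psi_{n-1}(\operatorname{Re}Y,z)+\Psi_{n-1}(\operatorname{Im}Y,z').$$
Apply Lemma A.2 with $\mu=1$, $r=s_n\zeta_n$, $R=2s_n$ and $t'=t_{n-1}$. As above, the real and imaginary parts of $(Y,g-Y)$ are requests of level $n-1$, and $Y$ follows the prescribed path.

For $t\ge t_n$ this gives $|Y_t|\ge s_n/2$. So $\mathscr R(\theta_t)\ge s_n^2/16$, and (14) proves the bound.

**Part (b).** Instead add a real coordinate $Z$ with eigenvalue $h_*$, and one block $z$ of level $n$. Set $\Psi=\Psi_n(Z,z)$. Let $\zeta$ ramp linearly from $0$ to $1$ on $[5T/8,11T/16]$. Prescribe the gradients $g=c_2\phi_n\zeta$, and let $Z$ be their response. By (2) and (12),
$$|Z|\le c_2\phi_n,\qquad|DZ|+|Dg|\le Cc_2\phi_n/T.$$
Since $\nu_n\ge1/(LT)$, the pair $(Z,g-Z)$ is a request of level $n$ for a small constant $c_2$. Proposition A.3 realizes it.

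Since $\Delta_\ell\ge1/(LT)$, every buffer of this coordinate holds at least $c\phi_n$ from time $23T/32$ on. All terms in (12) have the same sign, and $v^\ell_s\ge c\bar w_\ell$ when $T\ge T_0$. Using $\bar W\ge\bar a$ and $U_k\le\bar W+L\Lambda$, we obtain
$$-Z_t\ \ge\ c\,h_*T\bar W\phi_n\ \ge\ c\,\bar a\,\phi_n/\Lambda\qquad(3T/4\le t\le T).$$
The same inequality holds for every convex combination of these iterates. Since $\phi_n=\eta's_n$ and $\mathscr R\ge Z^2/4$, (14) proves the bound.

### A.7 Making the Samples i.i.d.

The noise above depends on the time and on the past. We remove this dependence with one more uncoupled coordinate, of eigenvalue $1/\Lambda$, whose value records the history.

A history is a sequence of batch means of the noise. Up to time $T$, the histories form a finite tree. We process its nodes one at a time, in order of increasing time.

At a given node, let $\xi$ be the admissible sample noise on the other coordinates. Let $\beta'$ be an independent Bernoulli variable with irrational mean $\tau'$. Give the new coordinate the sample noise
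$$\langle v,(\xi,\ \beta'-\tau')\rangle,$$
where the vector $v$ is chosen for this node.

The batch mean of $(\xi,\beta'-\tau')$ takes finitely many values, all nonzero. Also $a(t)>0$. So for $v$ outside finitely many affine hyperplanes, the possible next values of the new coordinate differ from each other and from all values assigned so far. Choose such a $v$ small enough that the full noise covariance is at most $2\sigma^2$ times the identity.

Now each reachable iterate determines its node. At the finitely many iterates reachable before time $T$, define the law of $G(\theta,\cdot)$ as the gradient plus the noise of that node. Everywhere else, set $G=\nabla\mathscr R$. By (1), this oracle satisfies (P3). With i.i.d. samples it reproduces the process constructed above.

The total dimension is at most $2\cdot7^k+2\le7^{k+1}$. This completes the proof of Theorem 3.1. ∎

## B Proof of Theorem 4.1

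When $k=0$ we may take $q=2$. Let $\kappa_0=\max(1/(2\rho),3/4)<1$. The eigenvalues $h_j$ of $H$ satisfy $h_j\le j^{-1/\kappa_0}$, so
$$\sum_j\min(1,h_jx)^2\le Cx^{\kappa_0}\qquad(x>0).\tag{15}$$

We will take $\gamma\le1/16$ small, and then $p\ge5/(1-\kappa_0)$ with $2^{3-p}\le\gamma$. In the second phase this gives
$$\sum_{\ell\ge1}w_\ell\Delta_\ell\le\gamma^2.\tag{16}$$
Thus $\gamma\le a(T)\le2\gamma$. Also $\Delta_k\ge T^{-1/2}$, and $W$ is nondecreasing. So the schedule is $1$-regular. Below, $c$ and $C$ depend only on $\rho$, and not on $\gamma,p,q$ or $k$.

### B.1 The Warm-up

Write $e_t=\theta_t-\theta^*$. By (P1)–(P3),
$$\langle\nabla\mathscr R(\theta_t),e_t\rangle\ge\tfrac12\|e_t\|_H^2,\qquad\mathbb E\|g_t\|^2\le C\,\mathbb E\|e_t\|_H^2 .$$
For small $\gamma$ and $t<T/2$, where $w_0=\gamma T^{-1/2}$, it follows that
$$\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2-\tfrac{w_0}2\,\mathbb E\|e_t\|_H^2 .$$
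So some $t<T/2$ has $\mathbb E\|e_t\|_H^2\le4/(\gamma\sqrt T)$. Smoothness gives
$$\mathbb E\mathscr R(\theta_{t+1})\le\mathbb E\mathscr R(\theta_t)+w_0^2\,\mathbb E\|g_t\|^2\le(1+C/T)\,\mathbb E\mathscr R(\theta_t).$$
Since $\mathscr R\asymp\|e\|_H^2$, we conclude that
$$\mathbb E\|e_{T/2}\|^2\le1,\qquad\mathbb E\|e_{T/2}\|_H^2\le\frac{C}{\gamma\sqrt T}.\tag{17}$$
The buffers $\ell\ge1$ are still zero at this point.

### B.2 The Transfer Function

For $|z|\ge1$ and $0<h\le1$, define
$$E_\ell(z)=\frac{\Delta_\ell}{1-(1-\Delta_\ell)/z},\qquad K=\sum_{\ell=0}^kw_\ell E_\ell,\qquad P_h=z-1+hK.$$
We have $E_0=1$ and $\operatorname{Re}(1/E_\ell)\ge1$. Therefore
$$\operatorname{Re}K\ge\sum_\ell w_\ell|E_\ell|^2\ge\gamma.\tag{18}$$
Put $\mathsf q=|K|/\operatorname{Re}K\ge1$.

**Lemma B.1.** *For $|z|\ge1$ and $0<h\le1$,*
$$|P_h|\ge\frac{|z-1|+h|K|}{6\,\mathsf q}.$$
*On the unit circle, $\mathsf q\le Cq$.*

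*Proof.* If $|z-1|\ge2h|K|$, the first claim follows from the triangle inequality. This case includes all $|z|\ge2$, where $|K|\le\gamma+2\gamma^2$ by (16).

Now suppose $|z-1|<2h|K|$, so that $|z|\le2$. From $|z-1|\le2|z-1+\Delta_\ell|$ we get $|z-1||E_\ell|\le4\Delta_\ell$. By (16),
$$|z-1||K|\le\gamma|z-1|+4\gamma^2.$$
Hence $|z-1|^2\le2\gamma|z-1|+8\gamma^2$, which gives $|z-1|\le4\gamma$. It follows that
$$|z-1||K|\le8\gamma^2\le\tfrac12\operatorname{Re}K.$$
Since $|z|\ge1$,
$$\operatorname{Re}(z-1)\ge-\tfrac12|z-1|^2\ge-h|K||z-1|.$$
So $\operatorname{Re}P_h\ge\frac h2\operatorname{Re}K$. As $|z-1|+h|K|\le3h|K|$, the first claim follows.

For the second claim, let $z=e^{\mathrm i\omega}$ with $0<|\omega|\le\pi$. Then
$$|E_\ell|\asymp\min(1,\Delta_\ell/|\omega|).\tag{19}$$
Let $i$ be the largest index with $\Delta_i\ge|\omega|/\pi$. Put $x=\Delta_{i+1}/|\omega|$, or $x=0$ if $i=k$. The weights $w_\ell$ increase geometrically, and the products $w_\ell\Delta_\ell$ decrease geometrically. With (18), this gives
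$$|K|\le Cw_i(1+q^2x),\qquad\operatorname{Re}K\ge cw_i(1+q^2x^2).$$
The ratio is at most $Cq$. At $z=1$ it equals one. ∎

We need two integrals over the unit circle.

*The initial error.* For $|\omega|\le\Delta_k$ we have $|K|\asymp\operatorname{Re}K\asymp w_k$, so $|P_h|\ge c(|\omega|+hw_k)$. Elsewhere $|P_h|\ge c|\omega|/q$. Therefore
$$\int\frac{d\omega}{|P_h|^2}\le C\Big(\frac1{hw_k}+\frac{q^2}{\Delta_k}\Big).\tag{20}$$

*The noise.* Lemma B.1 and (15) give
$$\sum_j\Big|\frac{h_jK}{P_{h_j}}\Big|^2\le C\,\mathsf q^2\Big(\frac{|K|}{|\omega|}\Big)^{\kappa_0}.$$
Where $|K|\le2\gamma$ we have $\mathsf q\le2$, so this region contributes at most $C\gamma^{\kappa_0}$ to the integral. Elsewhere $|K|\le2\sum_{\ell\ge1}w_\ell|E_\ell|$. By (19) and $1/2<\kappa_0<1$, that region contributes at most
$$Cq^2\sum_{\ell\ge1}w_\ell^{\kappa_0}\Delta_\ell^{1-\kappa_0}\le C\gamma^{\kappa_0}q^2\sum_{\ell\ge1}q^{-3\ell}\le C\gamma^{\kappa_0}.$$
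Hence
$$\sum_j\int\Big|\frac{h_jK}{P_{h_j}}\Big|^2d\omega\le C\gamma^{\kappa_0}.\tag{21}$$

### B.3 Closing the Loop

Restart the clock at $T/2$ and put $Y_t=H^{1/2}e_t$. By (P2) and (P3),
$$H^{-1/2}g_t=Y_t+f_t+\xi_t.$$
Here $|f_t|\le\eta|Y_t|$, and $\xi_t$ is a martingale difference whose conditional covariance is at most $2|Y_t|^2$ times the identity.

Set $f_t$ and $\xi_t$ to zero after the horizon. By causality, this does not change $Y$ up to the horizon. In an eigendirection with eigenvalue $h$, the transforms $\hat Y=\sum_{t\ge0}Y_tz^{-t}$ satisfy
$$\hat Y=\frac z{P_h}Y_0-\frac{hK}{P_h}\hat f-\frac{hK}{P_h}\hat\xi .$$
By Lemma B.1 these filters are stable, so Parseval's identity applies.

Let $\mathcal N^2=\sum_t\mathbb E|Y_t|^2<\infty$, summed over the second half of the run. We bound the three terms in this norm.

- By (20) and (17), the square of the first term is at most $C\gamma^{-1}\big(q^{-2k}+q^{2+pk}T^{-1/2}\big)$. This is at most $C\gamma^{-1}q^{-2k}$, because $q^{(2p+8)k}\le T$.
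- The second term is at most $Cq\eta\,\mathcal N$, since $|hK/P_h|\le Cq$ for every eigenvalue.
- By (21) and the orthogonality of martingale differences, the third term is at most $C\gamma^{\kappa_0/2}\mathcal N$.

Choose $\gamma$ so that $C\gamma^{\kappa_0/2}\le1/4$, then $p$ as above, and $c_0$ so that $Cc_0\le1/4$. The last two terms are then at most $\mathcal N/2$ in total, so
$$\mathcal N^2\le C\gamma^{-1}q^{-2k}.$$
Finally $\mathscr R\le|Y|^2$, so $\bar{\mathscr R}\le4\mathcal N^2/T$. Since $\gamma$ depends only on $\rho$, this proves the theorem. ∎
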